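\documentclass[11pt]{article}
\usepackage[a4paper, total={17cm, 25cm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{defi}[theorem]{\bf Definition}
\newtheorem{cond}[theorem]{\bf Condition}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}

\title{The Convergence Rate of Ratio Consensus Algorithms\\ as a Function of the Packet Drop Rate}
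\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The almost sure convergence rate of ratio consensus with running sums is the gap between the top two Lyapunov exponents of a product of singular random matrices. Gerencsér and Szemerédi conjectured that it is continuous in the packet drop rate and monotone near zero. We prove both statements for the asynchronous protocol with independent drops on any strongly connected network, for all packet sizes outside a set of transcendental numbers of Hausdorff dimension zero. In fact, for these packet sizes the rate is real analytic on $[0,1)$ unless drops lead to consensus in finite time. An exceptional set is necessary: on two nodes there are packet sizes for which the rate jumps to infinity at a critical drop rate.

The method also extends Peres' analyticity theorem to singular matrices. For Markovian products of finitely many real matrices with algebraic entries, or more generally under a weak lower bound on the nonzero singular values of the products, the finite Lyapunov exponents are, up to their order, real analytic functions of the positive transition probabilities. The matrices need not be invertible or act irreducibly, and the exponents need not be simple.
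\end{abstract}

\section{Introduction}\label{sec:intro}

Averaging values over a directed network by local messages is a basic task of distributed computing. The standard solution is the \emph{push-sum} protocol of Kempe, Dobra and Gehrke \cite{KDG}, also known as \emph{weighted gossip} \cite{BBTTV} or \emph{ratio consensus}. Hadjicostis, Vaidya and Domínguez-García \cite{HVD} made it robust against undetected packet drops by transmitting \emph{running sums}. Their protocol is linear on an augmented network with a buffer on each edge.

Gerencsér and Gerencsér \cite{GG} identified the almost sure convergence rate of ratio consensus with the gap $\lambda_1-\lambda_2$ between the top two Lyapunov exponents of the transition matrices. Gerencsér and Szemerédi \cite{GS} extended this to column-allowable matrices, and so to running sums. They then asked how the rate depends on the parameters of the protocol. Based on simulations, they conjectured in \cite[Section 5]{GS} that, as a function of either the drop rate or the packet size, it is continuous on $(0,1)$ and monotone on some interval $[0,\eps)$. This paper deals with the drop rate.

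Changing the drop rate changes the probabilities of a fixed finite set of matrices. For invertible matrices this kind of dependence is well understood. Peres \cite{Per91} proved that a simple top exponent is locally analytic in the probabilities. His theorem was extended to compactly supported laws by Amorim, Durães and Melo \cite{ADM}, made quantitative by Thiam \cite{Thi}, and carried over to mixed Markov quasi-periodic cocycles by Tall \cite{Tal}. Avila, Eskin and Viana \cite{AEV} proved continuity in the probabilities and the matrices jointly. There is also an analyticity theorem for the top exponent of nonnegative matrices under positivity assumptions \cite{Per92}.

None of this applies to running sums. Emptying a buffer is a singular map, and the relevant exponent is the second one, for which positivity does not prevent cancellations. Singular matrices are known to behave differently. Duarte and Freijo \cite{DF}, and in dimension two Duarte, Durães, Graxinha and Klein \cite{DDGK1}, showed that their exponents can be very discontinuous functions of the entries.

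We show that the dependence on the probabilities is nevertheless analytic, in every dimension, under a condition that holds for all matrices with algebraic entries. For asynchronous push-sum the analyticity extends to drop rate zero, where the support of the law changes. This proves both conjectured properties for all packet sizes outside a set of dimension zero. We also show that the continuity conjecture fails for some of the remaining packet sizes.

The rest of Section \ref{sec:intro} contains the definitions and the results. Section \ref{sec:lyap} collects the known facts that we use. In Section \ref{sec:analytic} we prove the analyticity theorems. In Section \ref{sec:jump} we construct the counterexample, and Section \ref{sec:concl} concludes.

\subsection{Push-sum protocol with running sums}\label{subsec:protocol}

Let $G(V,E)$ be a strongly connected directed graph without loops, with $\abs V\geq2$. The augmented network has a \emph{real node} for each $i\in V$ and a \emph{buffer} for each $(i,j)\in E$. An \emph{activation} is a pair $(i,J)$, where $J$ is a nonempty set of out-neighbors of $i$. We fix a set of activations that together use every edge, and a strictly positive probability distribution $\pi$ on it.

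The \emph{asynchronous protocol} with \emph{packet size} $s\in(0,1)$ and \emph{drop rate} $r\in[0,1)$ repeats the following step independently.
\begin{enumerate}
\item An activation $(i,J)$ is drawn from $\pi$.
\item Node $i$ moves the fraction $s$ of its content to the buffers $(i,j)$, $j\in J$, in equal shares.
\item Independently for each $j\in J$, the message on $(i,j)$ is dropped with probability $r$. If it is not dropped, then the whole content of the buffer $(i,j)$ moves to node $j$.
\end{enumerate}
The scheme simulated in \cite{GS} is not specified there in detail. The definition above includes the two usual ones, sending to one random neighbor and broadcasting to all neighbors.

Step $n$ multiplies the value vector and the weight vector by a column-stochastic matrix $A_n$ of size $p=\abs V+\abs E$. Each real node estimates the average by the ratio of its value and its weight. We put $M_n=A_n\cdots A_1$ and
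\[
\gamma(s,r)=\lambda_1-\lambda_2\in[0,\infty],
\]
where $\lambda_1\geq\dots\geq\lambda_p$ are the Lyapunov exponents of $(A_n)_{n=1}^\infty$. This is the convergence rate in the sense of \cite[Theorems 1.8--1.11]{GS}.

\subsection{Definitions and conditions}

Our general setting is the following. Let $\mathcal A$ be a finite alphabet, and let $A(a)\in\bbR^{p\times p}$, $a\in\mathcal A$, be arbitrary matrices. Let $\mathcal T\subset\mathcal A\times\mathcal A$ be the nonempty edge set of a strongly connected directed graph on $\mathcal A$, with loops allowed. Denote by $\cQ$ the set of Markov transition matrices whose positive entries are exactly those in $\mathcal T$. It is an open convex subset of an affine space.

For $Q\in\cQ$ let $(\xi_n)$ be the stationary chain with transition matrix $Q$, and let $\lambda_1(Q)\geq\dots\geq\lambda_p(Q)$ be the Lyapunov exponents of $A_n=A(\xi_n)$. Independent products correspond to matrices $Q$ with equal rows.

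A word $w=a_1\dots a_n$ is \emph{admissible} if it is a path in $\mathcal T$. We write $\abs w=n$ and $A_w=A(a_n)\cdots A(a_1)$.

\begin{cond}\label{cond:sing}
For every $\eps>0$ there is a constant $C_\eps$ such that for every admissible word $w$, each nonzero singular value of $A_w$ is at least $\exp(-C_\eps e^{\eps\abs w})$.
\end{cond}

This is automatic for invertible matrices. For singular matrices it is a weak arithmetic restriction.

\begin{defi}
Let $\mathcal P_n$ be the set of integer polynomials of degree at most $n$ with coefficients of modulus at most $e^n$. The \emph{exceptional set} $\cL$ consists of those $s\in\bbR$ for which there is an $\eps>0$ such that, for infinitely many $n$, some $P\in\mathcal P_n$ satisfies $0<\abs{P(s)}<\exp(-e^{\eps n})$.
\end{defi}

\begin{prop}\label{prop:exceptional}
The set $\cL$ has Hausdorff dimension zero and contains no algebraic number. Condition \ref{cond:sing} holds if the entries of all $A(a)$ lie in $\bbQ[s]$ for some real $s\notin\cL$. In particular, it holds if the entries are algebraic.
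\end{prop}

\subsection{Main theorems}

The first theorem describes the whole Lyapunov spectrum as a function of the probabilities.

\begin{theorem}[{Extension of \cite{Per91} to singular matrices}]\label{thm:spectrum}
Assume Condition \ref{cond:sing}, and let $k$ be the least rank of $A_w$ over all admissible words $w$. There are real analytic functions $f_1,\dots,f_k:\cQ\to\bbR$ such that, for every $Q\in\cQ$, the exponents $\lambda_1(Q),\dots,\lambda_k(Q)$ are the numbers $f_1(Q),\dots,f_k(Q)$ in nonincreasing order. For $j>k$ we have $\lambda_j(Q)=-\infty$.
\end{theorem}

Thus, under Condition \ref{cond:sing}, every finite exponent is locally Lipschitz on $\cQ$, and it is analytic wherever it is simple. Diagonal matrices show that the reordering is needed.

The next theorem is a consequence for consensus protocols. It covers synchronous running sums as in \cite{HVD}, as well as correlated or bursty drops driven by a finite Markov chain.

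\begin{theorem}\label{thm:protocol}
Let the matrices $A(a)$ be nonnegative, without zero columns, and with entries in $\bbQ[s]$ for some real $s\notin\cL$. Let $r\mapsto Q(r)$ be a real analytic map from $(0,1)$ to $\cQ$. Then $\lambda_1(Q(r))-\lambda_2(Q(r))$ is either infinite for all $r$, or it is finite and continuous on $(0,1)$ and analytic outside a set with no accumulation point in $(0,1)$.
\end{theorem}

For the asynchronous protocol there are no points of nonanalyticity, and the boundary point $r=0$ is included.

\begin{theorem}\label{thm:async}
Consider the protocol of Subsection \ref{subsec:protocol} with $s\in(0,1)\setminus\cL$.
\begin{enumerate}
\item[(a)] If no finite product of its transition matrices has rank one, then $r\mapsto\gamma(s,r)$ is finite and real analytic on $[0,1)$, and it extends analytically to a neighborhood of $0$. In particular, it is continuous on $[0,1)$, and it is constant or strictly monotone on some interval $[0,\eps)$.
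\item[(b)] If some product has rank one, then $s$ is algebraic and $\gamma(s,r)=\infty$ for all $r\in(0,1)$.
\end{enumerate}
\end{theorem}

In case (b) consensus is reached in finite time for $r>0$, and the conjectured properties hold trivially. Finally, the restriction on $s$ cannot be removed. Hence Condition \ref{cond:sing} cannot be removed from Theorem \ref{thm:spectrum} either.

\begin{theorem}\label{thm:jump}
Consider the protocol of Subsection \ref{subsec:protocol} on two nodes, each activated with probability $1/2$. For every $r_0\in(0,10^{-6}]$ there is a dense set of packet sizes $s\in(1/5,1)$ such that
\[
\gamma(s,r_0)<\infty\qquad\text{and}\qquad\gamma(s,r)=\infty\quad\text{for all }r\in(r_0,2r_0].
\]
\end{theorem}

The proofs cut the product into independent blocks that act on a fixed subspace. Related stopping times appear in \cite[Lemma 3.6]{GS}, and cutting at letters of rank one underlies the two-dimensional formulas of \cite{DDGK2}. Our blocks can be so close to singular that the exponential moments needed for the usual transfer operator method are not available. Near $r=0$ we must even allow blocks that are exactly singular. We therefore expand the exponent in a series, whose convergence follows from a decoupling estimate that needs no moments.

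\section{Notes on Lyapunov exponents}\label{sec:lyap}

We use Euclidean norms and the associated operator norms, and $\sigma_j$ denotes the $j$th largest singular value. Let $(A_n)$ be stationary and ergodic with $\bbE\log^+\norm{A_1}<\infty$. The theorem of Furstenberg and Kesten \cite{FKe}, applied to exterior powers, gives constants $\lambda_j\in[-\infty,\infty)$ with
\[
\lambda_j=\lim_{n\to\infty}\frac1n\log\sigma_j(M_n)\quad\text{a.s.},\qquad
\lambda_1=\lim_{n\to\infty}\frac1n\bbE\log\norm{M_n}.
\]

For column-stochastic matrices we have
\begin{equation}\label{eq:colstoch}
\lambda_1=0,\qquad \lambda_2=\lim_{n\to\infty}\frac1n\log\norm{M_n|_{\1^\perp}}\quad\text{a.s.}
\end{equation}
Indeed, the vectors $\vec e_j\wedge\vec x$ with $\vec x\in\1^\perp$ span $\bbR^p\wedge\bbR^p$. The norm of $M_n\vec e_j\wedge M_n\vec x$ is at most $\abs{M_n\vec x}$, and its contraction with $\1$ is $M_n\vec x$. So $\norm{M_n\wedge M_n}$ and $\norm{M_n|_{\1^\perp}}$ are comparable.

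\begin{lemma}[{\cite[Lemma 3.6]{FKi}, applied to exterior powers}]\label{lemma:triangular}
Let $(g_n)$ be i.i.d.\ invertible matrices with $\bbE\log^+\norm{g_1^{\pm1}}<\infty$ and a common block triangular form. Replacing the off-diagonal blocks by zero does not change the Lyapunov exponents.
\end{lemma}

A semigroup $\Gamma\subset\mathrm{GL}_d(\bbR)$ is \emph{strongly irreducible} if it preserves no finite union of nonzero proper subspaces. Then its transpose is also strongly irreducible. Moreover, no orbit $\Gamma\vec x$ with $\vec x\neq\vec0$ is covered by finitely many proper subspaces, since the smallest such union would be invariant.

A matrix is \emph{proximal} if it has only one eigenvalue of maximal modulus and this eigenvalue is algebraically simple. A semigroup is proximal if it contains a proximal matrix.

\begin{theorem}[{Goldsheid and Margulis \cite{GM}; see \cite[Chapter 6]{BQ}}]\label{thm:GM}
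The Zariski closure of a semigroup in $\mathrm{GL}_d(\bbR)$ is a group. A strongly irreducible semigroup is proximal if its Zariski closure is proximal.
\end{theorem}

We also need the following standard consequence of the theory of reductive groups.

\begin{theorem}[{\cite[Chapters 6 and 8]{BQ}, \cite{Tits}}]\label{thm:reductive}
Let $\Gamma\subset\mathrm{GL}_k(\bbR)$ be a semigroup for which $\bbR^k$ is a direct sum of irreducible invariant subspaces. Let $\cG$ be its Zariski closure and $\cG^\circ$ the Zariski identity component, a normal subgroup of finite index. There are finitely many real algebraic representations $\rho_i$ of $\cG^\circ$ and real numbers $c_{ji}$ with the following properties.
\begin{enumerate}
\item[(i)] Each semigroup $\rho_i(\Gamma\cap\cG^\circ)$ is strongly irreducible and proximal.
\item[(ii)] For $g\in\cG^\circ$, the numbers $\sum_ic_{ji}\log\norm{\rho_i(g)}$, $1\leq j\leq k$, put in nonincreasing order, differ from $\log\sigma_1(g),\dots,\log\sigma_k(g)$ by a uniformly bounded amount.
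\end{enumerate}
\end{theorem}

Let us indicate how this form follows from the references. The group $\cG^\circ$ is reductive, and $\Gamma\cap\cG^\circ$ is Zariski dense in it. Take for the $\rho_i$ the proximal irreducible representations of Tits attached to the simple restricted roots, together with a basis of the real algebraic characters. Property (i) follows from connectedness and Theorem \ref{thm:GM}. In suitable Euclidean norms, $\log\norm{\rho_i(g)}$ is the highest weight of $\rho_i$ evaluated at the Cartan projection of $g$, and the $\log\sigma_j(g)$ are the restricted weights of $\bbR^k$ evaluated there. The highest weights of the $\rho_i$ span the dual of the Cartan subspace, which gives (ii).

The entries of $\rho_i(g)^{\pm1}$ are polynomials in those of $g$ and $g^{-1}$. Therefore
\begin{equation}\label{eq:repbound}
\abs[\big]{\log\norm{\rho_i(g)}}\leq C\bigl(1+\log\max(\norm g,\norm{g^{-1}})\bigr).
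\end{equation}

\section{Analyticity of the convergence rate}\label{sec:analytic}

We first prove two lemmas on independent products. Let $\cW$ be a countable set of \emph{blocks}. Each block $w$ has a length $\abs w\geq1$ and a matrix $g_w\in\bbR^{d\times d}$, which may be singular. For a string $\omega=(w_1,\dots,w_n)$ and a function $\nu$ on $\cW$ we write
\[
\abs\omega=\sum_i\abs{w_i},\qquad g_\omega=g_{w_n}\cdots g_{w_1},\qquad\nu(\omega)=\prod_i\nu(w_i).
\]
In both lemmas we assume that \emph{$g_\omega\neq0$ for every string $\omega$}. Put $\Delta(\omega)=\log\norm{g_{w_1}}$ if $n=1$, and
\[
\Delta(\omega)=\log\frac{\norm{g_{w_n}Hg_{w_1}}\,\norm H}{\norm{g_{w_n}H}\,\norm{Hg_{w_1}}},\qquad H=g_{w_{n-1}}\cdots g_{w_2},
\]
if $n\geq2$, where the empty product is $I$. We call a probability distribution $\mu$ on $\cW$ \emph{regular} if the matrices $g_w$ with $\mu(w)>0$ are invertible and generate a strongly irreducible and proximal semigroup.

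The first lemma says that the two ends of a long product decouple. It belongs to the pivoting method of Gouëzel \cite{Gou}, which Péneau \cite{Pen} developed for matrices, including singular ones. The finite sets in Step 1 go back to \cite{AMS}, and Step 3 is a form of the avalanche principle of \cite{GoS}. We need a two-sided estimate that is uniform in the law, so we give a full proof, in which a counting argument replaces the construction of pivotal times.

\begin{lemma}\label{lemma:decoupling}
Let $\mu$ be regular. There are $C<\infty$ and $\theta\in(0,1)$ such that for every probability distribution $\nu\geq\mu/2$ on $\cW$ and every $n\geq1$,
\[
\nu^{\otimes n}\bigl(\abs\Delta>C\theta^n\bigr)\leq C\theta^n .
\]
\end{lemma}

\begin{proof}
By enlarging $C$ we may assume that $n$ is large. If $d=1$, then $\Delta=0$, so let $d\geq2$. We condition on $w_1$ and $w_n$. Then $\Delta$ is the alternating sum of the four numbers $\log\norm{LHR}$ with $L\in\{I,g_{w_n}\}$ and $R\in\{I,g_{w_1}\}$. It does not change if $H$ is multiplied by a nonzero scalar.

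\emph{Step 1: markers.} Let $\Gamma$ be the semigroup generated by the $g_w$ with $\mu(w)>0$. Fix a proximal $B\in\Gamma$, a product of $b$ generators, with unit right and left dominant eigenvectors $\vec u$ and $\vec v^\top$. Fix $m$ so large that $\eta:=2(d-1)/m\leq6^{-4}$.

The orbit $\Gamma\vec u$ is not covered by finitely many proper subspaces. So we can successively choose infinitely many $F\in\Gamma$ such that any $d$ of the vectors $F\vec u$ are linearly independent. Keep $m$ of them whose numbers of factors are congruent modulo $b$. Multiplying them from the right by powers of $B$ makes these numbers equal and does not change the lines $\bbR F\vec u$. Normalize the resulting matrices to norm one and call their set $\mathcal F$. Using the transposed semigroup, we similarly get a set $\mathcal F'$ of $m$ normalized products, with equally many factors, such that any $d$ of the rows $\vec v^\top F'$, $F'\in\mathcal F'$, are independent.

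The $d$th smallest of the numbers $\abs{\vec y^\top F\vec u}$, $F\in\mathcal F$, is a positive continuous function of the unit vector $\vec y$, so it is bounded from below. The same holds for $\mathcal F'$. Applying this to the top singular vectors of a matrix $Y$, we obtain $c\in(0,1]$ such that, for every $Y$ of compatible size,
\begin{equation}\label{eq:spread}
\begin{aligned}
\abs{YF\vec u}&\geq c\norm Y&&\text{for all but at most $d-1$ elements }F\in\mathcal F,\\
\abs{\vec v^\top F'Y}&\geq c\norm Y&&\text{for all but at most $d-1$ elements }F'\in\mathcal F'.
\end{aligned}
\end{equation}
Put $\kappa=c^2$ and $\delta=\kappa^2/16$. Fix a scalar multiple $\Pi$ of a power of $B$ with $\norm{\Pi-\vec u\vec v^\top}\leq\delta$.

Up to scalars, the $m^2$ matrices $F\Pi F'$ are the products along certain strings with a common number $l$ of blocks, all from the support of $\mu$. Since $\nu\geq\mu/2$, the law $\nu^{\otimes l}$ dominates $c_0$ times the uniform distribution on these strings, where $c_0>0$ does not depend on $\nu$.

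Cut the factors of $H$ into $\lfloor(n-2)/l\rfloor$ windows of $l$ factors and a remainder. We sample each window by first tossing a coin. With probability $c_0$ the window is a \emph{marker} and is drawn uniformly from the $m^2$ strings. Otherwise it is drawn from the remaining part of $\nu^{\otimes l}$. The number $N$ of markers is binomial, so $N\geq c_0n/(2l)$ outside an event of exponentially small probability. Condition on the coins and on all factors outside the markers. Then, up to a scalar,
\[
H=W_0\,(F_1\Pi F_1')\,W_1\,(F_2\Pi F_2')\cdots(F_N\Pi F_N')\,W_N ,
\]
where the $W_i$ are fixed and all the $F_i\in\mathcal F$, $F_i'\in\mathcal F'$ are independent and uniform.

\emph{Step 2: deleting bad pairs.} For $0\leq i<j\leq N+1$ let $X_{ij}$ be the part of this product strictly between the $i$th and the $j$th copy of $\Pi$. The indices $0$ and $N+1$ stand for the left and the right end of the product. Call the pair $(i,j)$ \emph{good} if
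\[
\begin{aligned}
\abs{\vec v^\top X_{ij}\vec u}&\geq\kappa\norm{X_{ij}}&&\text{in the case }1\leq i<j\leq N,\\
\abs{LX_{ij}\vec u}&\geq\kappa\norm{LX_{ij}}\ \text{ for both }L&&\text{in the case }i=0,\ j\leq N,\\
\abs{\vec v^\top X_{ij}R}&\geq\kappa\norm{X_{ij}R}\ \text{ for both }R&&\text{in the case }i\geq1,\ j=N+1.
\end{aligned}
\]
The pair $(0,N+1)$ is always good. The other pairs are \emph{bad}.

Whether $(i,j)$ is bad depends only on the markers with index in $[i,j]$. Given all variables except $F_i'$ and $F_j$ (those of the two that exist), it is bad with probability at most $\eta$. To see this in the first case, write $X_{ij}=F_i'YF_j$, and apply \eqref{eq:spread} first to $Y$ and then to $YF_j\vec u$. In the other two cases apply \eqref{eq:spread} once for each $L$ or $R$.

Start with the list $0,1,\dots,N+1$. As long as two consecutive members of the list form a bad pair, record the leftmost such pair and delete its members, except that $0$ and $N+1$ are never deleted. At the end, all consecutive pairs of the list are good.

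When $(i,j)$ is recorded, all indices strictly between $i$ and $j$ have already been deleted, by pairs contained in $[i,j]$. This has two consequences.

First, there are at most $3^N$ possible sets of recorded pairs. Indeed, write an opening parenthesis at each marker deleted as a left member, a closing one at each marker deleted as a right member, and nothing at the others. The recorded pairs of two markers are the matching parentheses. The unmatched closing ones are paired with $0$, and the unmatched opening ones with $N+1$.

Second, fix a possible set of $h$ recorded pairs and an order in which it can be recorded. The markers of each pair lie outside the closed intervals of all earlier pairs. So the status of the earlier pairs does not depend on the variables $F_i',F_j$ of the last pair $(i,j)$. By induction, the probability that all $h$ pairs are bad is at most $\eta^h$.

Hence at least $N/4$ pairs are recorded with probability at most $3^N\eta^{N/4}\leq2^{-N}$. Outside this event, $q\geq N/2$ markers survive.

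\emph{Step 3: the surviving markers separate the ends.} Up to a scalar we can now write
\[
H=ZKZ',\qquad K=\Pi X_1\Pi X_2\cdots X_{q-1}\Pi,
\]
where $\norm{X_i}=1$ and $\abs{\vec v^\top X_i\vec u}\geq\kappa$. For each choice of $L$ and $R$, the matrices $Y=LZ/\norm{LZ}$ and $Y'=Z'R/\norm{Z'R}$ satisfy $\abs{Y\vec u}\geq\kappa$ and $\abs{\vec v^\top Y'}\geq\kappa$. The normalizations are possible because $LHR\neq0$.

If $\abs{\vec e}\leq\kappa/2$, then $\Pi X_i(\vec u+\vec e)$ is within $2\delta$ of $\beta\vec u$, where $\beta=\vec v^\top X_i(\vec u+\vec e)$ and $\abs\beta\geq\kappa/2$. So it equals $\beta(\vec u+\vec e')$ with $\abs{\vec e'}\leq4\delta/\kappa\leq\kappa/2$. For a unit vector $\vec y$ with $\abs{\vec v^\top Y'\vec y}\geq\kappa$, the vector $\Pi Y'\vec y$ has this form as well. Finally, $\abs{Y(\vec u+\vec e)}\geq\kappa/2$. It follows that
\[
\sigma_1(K)\geq\norm{YKY'}\geq(\kappa/2)^{q+1}.
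\]
On the other hand, $\sigma_1(K)\sigma_2(K)\leq\norm{\Pi\wedge\Pi}^q\leq(2\delta)^q$. Therefore
\[
\frac{\sigma_2(K)}{\norm{YKY'}}\leq(2\delta)^q(2/\kappa)^{2q+2}=4\kappa^{-2}2^{-q}.
\]
Choose a rank one matrix $\vec x\vec z^\top$ at distance $\sigma_2(K)$ from $K$. It does not depend on the choice of $L$ and $R$, and for large $q$ we get
\[
\log\norm{LZKZ'R}=\log\abs{LZ\vec x}+\log\abs{\vec z^\top Z'R}+O(2^{-q}).
\]
The main terms cancel in the alternating sum, so $\abs\Delta=O(2^{-q})$ with $q\geq c_0n/(4l)$. No constant depended on $\nu$, $w_1$ or $w_n$.
\end{proof}

In the second lemma, the law is allowed to gain new blocks, even singular ones, as the parameter moves.

\begin{lemma}\label{lemma:series}
For each $w\in\cW$ let $\mu_z(w)$ be a polynomial in $z\in\mathbb C^m$. Fix $z_0$ and put
\[
\mu^\eps(w)=e^{\eps\abs w}\sup_{\abs{z-z_0}\leq\eps}\abs{\mu_z(w)}.
\]
Assume that
\begin{enumerate}
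\item[(i)] $\mu_{z_0}$ is a regular probability distribution,
\item[(ii)] $\sum_w\mu^\eps(w)<\infty$ for some $\eps>0$,
\item[(iii)] for every $\eps>0$ there is a $C_\eps$ with $\abs[\big]{\log\norm{g_\omega}}\leq C_\eps e^{\eps\abs\omega}$ for all strings $\omega$.
\end{enumerate}
Then the series
\[
\Lambda(z)=\sum_{n=1}^\infty\ \sum_{\omega\in\cW^n}\Delta(\omega)\mu_z(\omega),\qquad\ell(z)=\sum_{w\in\cW}\abs w\mu_z(w)
\]
define holomorphic functions in a neighborhood of $z_0$. If $z$ is in this neighborhood and $\mu_z$ is a probability distribution, then $\Lambda(z)$ is the top Lyapunov exponent of $(g_{w_n})$, where the $w_n$ are i.i.d.\ with law $\mu_z$.
\end{lemma}

\begin{proof}
Take $C$ and $\theta$ from Lemma \ref{lemma:decoupling} for $\mu_{z_0}$. By dominated convergence, $S=\sum_w\mu^\eps(w)$ tends to $1$ as $\eps\to0$. Fix $\eps>0$ with $S\leq2$ and $S\theta<1$. Then $\nu=\mu^\eps/S$ is a probability distribution with $\nu\geq\mu_{z_0}/2$.

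For $\abs{z-z_0}\leq\eps$ and $\omega\in\cW^n$ we have $\abs{\mu_z(\omega)}\leq S^ne^{-\eps\abs\omega}\nu(\omega)$. By (iii), $\abs{\Delta(\omega)}e^{-\eps\abs\omega}\leq4C_\eps$. Splitting the sum according to whether $\abs{\Delta(\omega)}\leq C\theta^n$, we obtain
\[
\sum_{\omega\in\cW^n}\abs{\Delta(\omega)}\sup_{\abs{z-z_0}\leq\eps}\abs{\mu_z(\omega)}\leq(1+4C_\eps)\,C\,(S\theta)^n .
\]
So the series for $\Lambda$ converges uniformly, and $\Lambda$ is holomorphic. For $\ell$ this follows directly from (ii).

Let $\mu_z$ be a probability distribution. The expectations $h_n=\bbE\log\norm{g_{w_n}\cdots g_{w_1}}$ are finite by (ii) and (iii), and $h_0=0$. The first term of $\Lambda(z)$ is $h_1$, and the $n$th is $h_n-2h_{n-1}+h_{n-2}$ for $n\geq2$. Thus $h_n-h_{n-1}\to\Lambda(z)$, and hence $h_n/n\to\Lambda(z)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spectrum}}

\begin{proof}[Proof of Theorem \ref{thm:spectrum}]
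Fix an admissible word $w_*$ with $\operatorname{rank}A_{w_*}=k$. It almost surely occurs in $(\xi_n)$, so $\lambda_j=-\infty$ for $j>k$. Assume $k\geq1$. Let $U$ be the image of $A_{w_*}$ and let $o$ be the last letter of $w_*$.

\emph{Reduction to invertible matrices.} Call $w=a_1\dots a_n$ a \emph{piece} if $ow$ is admissible, $w$ ends with $w_*$, and $w$ contains no earlier occurrence of $w_*$. Let $T_0$ be the time when the first occurrence of $w_*$ in $(\xi_n)$ is completed. By the strong Markov property, the letters after $T_0$ split into i.i.d.\ pieces with law
\begin{equation}\label{eq:law}
\mu_Q(w)=Q_{oa_1}Q_{a_1a_2}\cdots Q_{a_{n-1}a_n}>0 .
\end{equation}
Their length has an exponential tail, because the chain is finite and irreducible.

Let $w$ be a concatenation of pieces. It ends with $w_*$, so the image of $A_w$ lies in $U$. The word $w_*w$ is admissible, so $A_wA_{w_*}$ has rank $k$ by minimality. Hence $g_w=A_w|_U$ is an invertible map of $U$. We have $\sigma_k(A_wA_{w_*})\leq\norm{A_{w_*}}\,\sigma_k(g_w)$, and $\norm{g_w}$ grows at most exponentially in $\abs w$. Thus Condition \ref{cond:sing} gives, with new constants,
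\begin{equation}\label{eq:gbound}
\log\max(\norm{g_w},\norm{g_w^{-1}})\leq C_\eps e^{\eps\abs w}\qquad\text{for every }\eps>0.
\end{equation}

\emph{Reduction to a connected reductive group.} Take a maximal chain of subspaces of $U$ that are invariant under all $g_w$, and an orthonormal basis adapted to it. Let $\bar g_w$ be the block diagonal part of $g_w$. The map $g_w\mapsto\bar g_w$ is multiplicative, and \eqref{eq:gbound} also holds for $\bar g_w$. By the maximality of the chain, Theorem \ref{thm:reductive} applies to the semigroup $\Gamma$ of all $\bar g_w$. Let $\cG$, $\cG^\circ$, $\rho_i$ and $c_{ji}$ be as in that theorem.

Let $\cW$ be the set of concatenations $w$ of pieces such that $\bar g_w\in\cG^\circ$ and no shorter nonempty initial concatenation has this property. These are our blocks. The matrices $\bar g_w$, $w\in\cW$, generate $\Gamma\cap\cG^\circ$. None of these objects depends on $Q$.

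The number of pieces in a block is the return time to the identity of a random walk on the finite group $\cG/\cG^\circ$, so it has an exponential tail. Therefore the letters after $T_0$ split into i.i.d.\ blocks $w_1,w_2,\dots$, whose law is again given by \eqref{eq:law}. Their length also has an exponential tail. Indeed, if $\abs{w_1}>n$, then either $w_1$ has more than $\alpha n$ pieces, or the first $\lfloor\alpha n\rfloor$ pieces have total length greater than $n$. For small $\alpha>0$ both events have exponentially small probability.

\emph{Analyticity.} Fix $Q^0\in\cQ$ and regard \eqref{eq:law} as a polynomial in $Q\in\mathbb C^{\mathcal T}$. We apply Lemma \ref{lemma:series} at $Q^0$ to the invertible matrices $\rho_i(\bar g_w)$, $w\in\cW$. Assumption (i) is Theorem \ref{thm:reductive}(i), and (iii) follows from \eqref{eq:repbound} and \eqref{eq:gbound}. If $\beta$ is the least positive entry of $Q^0$, then
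\[
\mu^\eps(w)\leq\bigl(e^\eps(1+\eps/\beta)\bigr)^{\abs w}\mu_{Q^0}(w),
\]
so (ii) follows from the exponential tail. Since $Q^0$ was arbitrary, the top exponent $\Lambda_i(Q)$ of $(\rho_i(\bar g_{w_n}))$ and the mean block length $\ell(Q)\geq1$ are real analytic on $\cQ$. Put
\[
f_j(Q)=\frac1{\ell(Q)}\sum_ic_{ji}\Lambda_i(Q),\qquad1\leq j\leq k.
\]

By Theorem \ref{thm:reductive}(ii), the exponents of $(\bar g_{w_n})$ are the numbers $\ell(Q)f_j(Q)$ in nonincreasing order. By Lemma \ref{lemma:triangular} the same holds for $(g_{w_n})$; its integrability assumption follows from \eqref{eq:gbound}. Let $T_n$ be the time at which $w_n$ ends. Then $M_{T_n}=g_{w_n}\cdots g_{w_1}M_{T_0}$, and $M_{T_0}$ maps $\bbR^p$ onto $U$. So the first $k$ singular values of $M_{T_n}$ are comparable to those of $g_{w_n}\cdots g_{w_1}$, with random constants independent of $n$. Since $T_n/n\to\ell(Q)$ almost surely, the theorem follows.
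\end{proof}

\subsection{Exceptional set}

\begin{proof}[Proof of Proposition \ref{prop:exceptional}]
If $P\in\mathcal P_n$ and $0<\abs{P(s)}<\exp(-e^{\eps n})$, then $s$ is within $\exp(-e^{\eps n}/n)$ of a complex root of $P$, because the leading coefficient has modulus at least one. The nonzero members of $\mathcal P_n$ have at most $e^{Cn^2}$ roots altogether, and
\[
\sum_ne^{Cn^2}\exp(-\alpha e^{\eps n}/n)<\infty\qquad\text{for all }\alpha,\eps>0.
\]
Taking the union over rational $\eps$, we see that $\cL$ has Hausdorff dimension zero.

Let $s$ be algebraic, and let $D$ be a positive integer such that $Ds$ is an algebraic integer. If $P\in\mathcal P_n$ and $P(s)\neq0$, then $D^nP(s)$ is a nonzero algebraic integer of $\bbQ(s)$. Its conjugates have modulus at most $e^{Cn}$, and their product has modulus at least one. So $\abs{P(s)}\geq e^{-C'n}$, and $s\notin\cL$.

Now let $s\notin\cL$, and write the entries of the $A(a)$ as polynomials in $s$ with rational coefficients of common denominator $D$. The sum of the moduli of the coefficients is submultiplicative. Hence there is an integer $K$ with the following property: if $x$ is a minor of $A_w$ or a difference of two entries of $A_w$, then $D^{p\abs w}x=P(s)$ for some $P\in\mathcal P_{K\abs w}$. By the definition of $\cL$, for every $\eps>0$ there is a $C_\eps$ such that all these numbers satisfy
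\begin{equation}\label{eq:dioph}
x=0\qquad\text{or}\qquad\abs x\geq\exp(-C_\eps e^{\eps\abs w}).
\end{equation}
If $A_w$ has rank $j\geq1$ and $x$ is a nonzero $j\times j$ minor, then $\sigma_j(A_w)\geq\abs x/\norm{A_w}^{j-1}$. This proves Condition \ref{cond:sing}. Finally, finitely many real algebraic numbers lie in $\bbQ[s]$ for a single real algebraic $s$, by the primitive element theorem.
\end{proof}

\subsection{Proof of Theorems \ref{thm:protocol} and \ref{thm:async}}\label{subsec:async}

\begin{proof}[Proof of Theorem \ref{thm:protocol}]
Theorem \ref{thm:spectrum} applies by Proposition \ref{prop:exceptional}. No product has a zero column, so $k\geq1$. If $k=1$, the gap is infinite for all $r$. If $k\geq2$, it is the difference of the two largest among the analytic functions $f_j(Q(r))$. Any two of these are identical or agree on a set with no accumulation point in $(0,1)$, which proves the claim.
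\end{proof}

For the asynchronous protocol we use blocks that still make sense at $r=0$. A letter is a triple $a=(i,J,J')$, where $(i,J)$ is an activation and $J'\subset J$ lists the dropped messages. Its probability is
\[
\pi_r(a)=\pi(i,J)\,r^{\abs{J'}}(1-r)^{\abs J-\abs{J'}}.
\]
Call an edge \emph{pending} if it has been used and its last message was dropped. The set of pending edges is a finite Markov chain started from $\emptyset$. Since $r<1$, the state $\emptyset$ can be reached from every state.

Let $\cW$ be the set of words that lead from $\emptyset$ to the first return to $\emptyset$. The letters split into i.i.d.\ blocks $w_1,w_2,\ldots\in\cW$. The probability $\mu_r(w)$ of a block is the product of $\pi_r$ over its letters, and the mean length $\ell(r)$ is finite.

Let $U$ be the space of vectors in $\1^\perp$ that vanish on the buffers. If the buffers are initially empty, then only the buffers of pending edges can be nonzero. So $A_wU\subset U$ for $w\in\cW$, and we put $g_w=A_w|_U$. These maps may be singular.

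\begin{lemma}\label{lemma:renewal}
For all $s\in(0,1)$ and $r\in[0,1)$ we have $\gamma(s,r)=-\Lambda/\ell(r)$, where $\Lambda\in[-\infty,0]$ is the top exponent of $(g_{w_n})$.
\end{lemma}

\begin{proof}
Let $T_n$ be the time at which $w_n$ ends. Almost surely there is a $j$ such that every edge has been used by time $T_j$. No edge is pending then, so $M_{T_j}$ maps $\1^\perp$ into $U$. Hence for $n>j$,
\[
\norm{g_{w_n}\cdots g_{w_1}}\leq\norm{M_{T_n}|_{\1^\perp}}\leq\norm{g_{w_n}\cdots g_{w_{j+1}}}\,\norm{M_{T_j}}.
\]
Almost surely, both bounds have exponential growth rate $\Lambda$ for every $j$. The claim follows from \eqref{eq:colstoch} and $T_n/n\to\ell(r)$.
\end{proof}

\begin{lemma}\label{lemma:regular}
The distribution $\mu_0$ is regular.
\end{lemma}

\begin{proof}
Its support consists of the single letters without drops. They act on $U$ as
\[
g_{i,J}=I+s\,\vec y_{i,J}\vec e_i^\top,\qquad\vec y_{i,J}=\frac1{\abs J}\sum_{j\in J}\vec e_j-\vec e_i\in U.
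\]
This map has the simple eigenvalue $1-s$, and its other eigenvalues are $1$. So it is invertible, and its inverse is proximal. By Theorem \ref{thm:GM} it remains to prove strong irreducibility.

Suppose that a finite union of nonzero proper subspaces of $U$ is invariant. The generators permute its members of maximal dimension. So such a member $U'$ is invariant, for some $N\geq1$, under all the maps
\[
g_{i,J}^N=I+\bigl(1-(1-s)^N\bigr)\vec y_{i,J}\vec e_i^\top .
\]
If $U'$ contains a vector with nonzero $i$th coordinate, then it contains $\vec y_{i,J}$ for every activation $(i,J)$ of node $i$. This vector is nonzero at every $j\in J$. By strong connectivity, $U'$ contains all the vectors $\vec y_{i,J}$.

These vectors span $U$. Indeed, if $\vec f\in\bbR^V$ is orthogonal to all of them, then $f_i$ is the average of $\vec f$ over $J$ for every activation $(i,J)$. So $\vec f$ is constant by the maximum principle. Hence $U'=U$, a contradiction.
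\end{proof}

For $r>0$ the distribution $\mu_r$ may charge singular blocks, so it need not be regular. The following observation covers this case.

\begin{remark}\label{rem:minor}
In Lemma \ref{lemma:series}, assumption (i) can be weakened to: $\mu_{z_0}$ is a probability distribution and $\mu_{z_0}\geq\alpha\mu$ for some regular $\mu$ and some $\alpha>0$. Indeed, the inequality $\nu\geq\mu/2$ was used in Lemma \ref{lemma:decoupling} only to bound $c_0$ from below, and $\nu\geq\alpha\mu/2$ does this too.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:async}]
(b) Let $A_w$ have rank one. For $r\in(0,1)$ the word $w$ occurs almost surely, so $\lambda_2=-\infty$. A column-stochastic matrix of rank one has equal columns. Thus, for two real nodes $i\neq j$, the $i$th coordinate of $A_w(\vec e_i-\vec e_j)$ vanishes. As a function of the packet size, this coordinate is a polynomial with rational coefficients whose value at $0$ is $1$. So $s$ is algebraic.

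(a) Fix $r_0\in[0,1)$. We check the assumptions of Lemma \ref{lemma:series} for the polynomials $\mu_z(w)$ at $z_0=r_0$.

A word without drops that contains every activation maps $\1^\perp$ into $U$. If $g_\omega=0$ for some string $\omega$, then this word followed by $\omega$ gives a product of rank one. So $g_\omega\neq0$ for all $\omega$. The space $U$ is spanned by the vectors $\vec e_i-\vec e_j$ with $i,j\in V$, and the coordinates of their images are differences of entries of a product of transition matrices. Hence \eqref{eq:dioph} gives the lower bound for $\norm{g_\omega}$ required in (iii). The upper bound holds because the products are column-stochastic.

We have $\mu_{r_0}\geq(1-r_0)^{\abs V}\mu_0$. So (i) holds in the form of Remark \ref{rem:minor}, by Lemma \ref{lemma:regular}.

For (ii), give the letter $a$ the weight $e^\eps\sup_{\abs{z-r_0}\leq\eps}\abs{\pi_z(a)}$. Let $B_\eps$ be the matrix, indexed by the nonempty subsets of $E$, whose entries are the total weights of the letters leading from one pending set to another. Then $B_0$ is the transition matrix of the chain killed at $\emptyset$, so its spectral radius is less than one. The same holds for $B_\eps$ if $\eps$ is small, and then
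\[
\sum_w\mu^\eps(w)\leq C\sum_{n\geq0}\norm{B_\eps^n}<\infty .
\]

By Lemmas \ref{lemma:series} and \ref{lemma:renewal}, for $r\in[0,1)$ close to $r_0$ the rate $\gamma(s,r)$ equals $-\Lambda(r)/\ell(r)$, and this function is holomorphic in a complex neighborhood of $r_0$. For $r_0=0$, its derivative either vanishes identically or has no zero in some interval $(0,\eps)$. This gives the monotonicity.
\end{proof}

\begin{remark}
If every activation has $\abs J=1$, then the polynomial in the proof of (b) has integer coefficients and constant term $1$. In this case every rational packet size that is not the reciprocal of an integer belongs to case (a), on every strongly connected network.
\end{remark}

\section{Exceptional set is necessary}\label{sec:jump}

In this section we prove Theorem \ref{thm:jump}. We choose $s$ extremely close to a sequence of packet sizes at which certain long blocks give exact consensus. These blocks contain many drops, so their probability grows very quickly with $r$.

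There are four letters: $D_i$ and $S_i$ mean that node $i\in\{1,2\}$ is activated and its message is dropped or successful, respectively. We use the blocks of Subsection \ref{subsec:async}. A block $w$ with $j$ drops has probability
\[
\mu_r(w)=2^{-\abs w}r^j(1-r)^{\abs w-j}.
\]
No edge is pending after the letters $S_1S_2$. So for $r\leq1/2$,
\begin{equation}\label{eq:tail}
\mu_r(\abs w>n)\leq(15/16)^{\lfloor n/2\rfloor}\leq2e^{-n/32}.
\end{equation}

The space $U$ is the line spanned by $\vec e_1-\vec e_2$. Hence $g_w$ is multiplication by $P_w(s)$, where $P_w$ is an integer polynomial of degree at most $\abs w$, with $P_w(0)=1$ and $\abs{P_w}\leq1$ on $[0,1]$. We use the parametrization
\[
\frac1s=3+2\cos\psi=3+z+z^{-1},\qquad z=e^{\mathrm i\psi},
\]
which maps $\psi\in(0,\pi)$ homeomorphically onto $s\in(1/5,1)$. Put
\[
\varphi_w(\psi)=-\log\abs{P_w(s)}\in[0,\infty],\qquad\Phi_r=\sum_w\mu_r(w)\varphi_w .
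\]
The function $\Phi_r$ is lower semicontinuous. By Lemma \ref{lemma:renewal} and the law of large numbers,
\begin{equation}\label{eq:twonode}
\gamma(s,r)=\Phi_r(\psi)/\ell(r).
\end{equation}

Since $P_w(0)=1$, the expression $R_w(z)=(z/s)^{\abs w}P_w(s)$ is a monic integer polynomial of degree $2\abs w$ in $z$. On the unit circle,
\begin{equation}\label{eq:PR}
\abs{P_w}\leq\abs{R_w}\leq5^{\abs w}\abs{P_w}\leq5^{\abs w}.
\end{equation}
For $L\geq1$, the mean of $-\log\abs{z-\alpha}$ over an arc of length $e^{-L}$ is at most $CL$, uniformly in $\alpha\in\mathbb C$. Factoring $R_w$, we get
\begin{equation}\label{eq:crude}
\text{the mean of $\varphi_w$ over any arc of length $e^{-L}$ is at most }CL\abs w .
\end{equation}
In particular, $\Phi_r$ is finite almost everywhere.

For an odd prime $q$ let $Z_q(z)=1+z+\dots+z^{q-1}$, the minimal polynomial of $\zeta=e^{2\pi\mathrm i/q}$.

\begin{lemma}\label{lemma:words}
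There is a block $w$ of length $2q-3$ such that $Z_q$ divides $R_w$. Every block $w$ for which $Z_q$ divides $R_w$ contains at least $q/50$ drops.
\end{lemma}

\begin{proof}
Put $t=1-s$. Suppose that one node holds $u$ and its outgoing buffer is empty, while the other node holds $-v$ and its outgoing buffer holds $v-u$. A \emph{round} consists of a dropped message of the first node followed by a successful message of the second. It leads to a state of the same form, with the roles of the nodes exchanged and $(u,v)$ replaced by $-(tv,\,tv-su)$.

Start from $u=v=1$. After $n$ rounds we have $(u,v)=(-t)^n(y_{n-1},y_n)$, where $y_{-1}=y_0=1$ and $y_{n+1}=y_n-(s/t)y_{n-1}$. As $t/s=4\cos^2(\psi/2)$, the solution for $\psi\in(0,\pi)$ is
\[
y_n=\frac{\sin((n+2)\psi/2)}{(2\cos(\psi/2))^{n+1}\sin(\psi/2)} .
\]
Some edge is pending after each letter of these rounds. After the last round exactly one edge is pending, and a successful message on it completes a block $w$. Its sender then holds $-tv$, so $P_w=\pm t^{n+1}y_n$. For $n=q-2$ the block has length $2q-3$ and $R_w(\zeta)=0$. This proves the first claim.

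Now let $Z_q$ divide $R_w$, and let $w$ have $j$ drops. Regard $P_w$ as a nonzero integer polynomial in $t$. It has $(q-1)/2$ distinct roots in $(0,4/5)$, and its lowest nonzero coefficient has modulus at least one. By Jensen's formula,
\[
\max_{\abs t=1}\abs{P_w}\geq(5/4)^{(q-1)/2}.
\]
If $j=0$, then $P_w=t$, which is impossible. So $w$ begins with a drop. A run of successes ends the block as soon as it contains both $S_1$ and $S_2$. Hence $w$ is a concatenation of at most $3j$ words of the form $D_i$ or $S_i^n$. In the matrix of such a word, the nonzero entries of a column are either a single $1$ or a pair $t^n,\,1-t^n$. For complex $t$ with $\abs t=1$, its $\ell^1$ operator norm is therefore at most $3$. We get $27^j\geq(5/4)^{(q-1)/2}$, which implies $j\geq q/50$.
\end{proof}

Fix $r_0\leq10^{-6}$, and write $\mu=\mu_{r_0}$ and $K=100\log(1/r_0)$. Then $1/(100r_0)\geq2K+1$. From now on, constants may depend on $r_0$. Define
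\[
\cW_q=\{w\in\cW:\abs w\leq Kq,\ Z_q\text{ divides }R_w\},\qquad L=L_q=\frac1{q\,\mu(\cW_q)} .
\]
Lemma \ref{lemma:words} gives $\mu(\cW_q)\geq(r_0/2)^{2q}\geq r_0^{3q}$. The members of $\cW_q$ have length at least $(q-1)/2$, so \eqref{eq:tail} gives $\mu(\cW_q)\leq Ce^{-q/64}$. Thus, for large $q$,
\begin{equation}\label{eq:L}
e^{q/100}\leq L\leq r_0^{-3q}.
\end{equation}
Let $\tau_q$ be the uniform probability measure on the union of the arcs
\[
I_{q,h}=2\pi h/q+[e^{-L},2e^{-L}],\qquad1\leq h\leq q-1.
\]
As $q\to\infty$ through the primes, $\tau_q$ converges weakly to $d\psi/2\pi$.

\begin{lemma}\label{lemma:arcs}
For all large primes $q$ and all $r\in[r_0,2r_0]$,
\begin{equation}\label{eq:large}
\Phi_r\geq\frac{e^{q(r-r_0)}}{2q}\qquad\text{on every arc }I_{q,h}.
\end{equation}
On the other hand, for every $n$,
\begin{equation}\label{eq:ui}
\limsup_{q\to\infty}\sum_{\abs w>n}\mu(w)\int\varphi_w\,d\tau_q\leq3\sum_{\abs w>n}\abs w\mu(w).
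\end{equation}
\end{lemma}

\begin{proof}
Let $\abs w\leq Kq$. Write $R_w=Z_q^mR$, where $R$ is a monic integer polynomial not divisible by $Z_q$. Then $m\leq3K$, and $m=0$ unless $w\in\cW_q$. The polynomials $R$ and $R_w$ have the same Mahler measure, which is at most $5^{\abs w}$ by \eqref{eq:PR}. So for each of them the sum of the moduli of the coefficients is at most $20^{\abs w}$. Hence $R$, $R'$ and $R_w'$ are bounded by $e^{Cq}$ on the unit disc.

If $w\in\cW_q$, then on the arcs $\abs{P_w}\leq\abs{R_w}\leq2e^{Cq-L}\leq e^{-L/2}$, by \eqref{eq:L}. Moreover, $w$ has $j\geq q/50$ drops, so for $r\in[r_0,2r_0]$,
\[
\frac d{dr}\log\mu_r(w)=\frac jr-\frac{\abs w-j}{1-r}\geq\frac q{100r_0}-2Kq\geq q .
\]
Therefore $\Phi_r\geq e^{q(r-r_0)}\mu(\cW_q)L/2$ on the arcs, which is \eqref{eq:large}.

For \eqref{eq:ui}, consider again any block with $\abs w\leq Kq$. The product $\prod_{h=1}^{q-1}R(\zeta^h)$ is a nonzero integer. Thus
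\[
\sum_{h=1}^{q-1}\log\abs{R(\zeta^h)}\geq0,\qquad\text{and}\qquad\abs{R(\zeta^h)}\geq e^{-Cq^2}\quad\text{for each }h.
\]
For large $q$, the second inequality and \eqref{eq:L} give $\abs R\geq\abs{R(\zeta^h)}/2$ on $I_{q,h}$. On this arc we also have $\abs{Z_q(z)}\geq\abs{z^q-1}/2\geq e^{-L}$. Averaging over $h$ and using \eqref{eq:PR}, we get
\[
\int\varphi_w\,d\tau_q\leq\abs w\log5+\log2+mL\leq3\abs w+mL .
\]
The terms $mL$ contribute at most $3KL\mu(\cW_q)=3K/q$ to the sum in \eqref{eq:ui}. By \eqref{eq:crude}, \eqref{eq:tail} and \eqref{eq:L}, the blocks with $\abs w>Kq$ contribute at most
\[
CL\sum_{\abs w>Kq}\abs w\mu(w)\leq C'q\,r_0^{-3q}e^{-Kq/32}=C'q\,r_0^{q/8}.
\]
Both contributions tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
Write $\Phi=\Phi_{r_0}$, and take any nondegenerate closed interval $I_0\subset(0,\pi)$. Since $\Phi$ is finite almost everywhere, there is a $B<\infty$ such that $I_0\cap\{\Phi<B\}$ has positive measure. Call a closed interval $I\subset I_0$ \emph{suitable} if $I\cap\{\Phi<B\}$ has positive measure.

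We claim that a suitable interval $I$ contains a suitable arc $I_{q,h}$ for every large prime $q$. Split $\Phi=\Phi_{\leq n}+\Phi_{>n}$ according to the length of the blocks. The function $(B-\Phi_{\leq n})^+$ is bounded and continuous, and
\[
(B-\Phi_{\leq n})^+-\Phi_{>n}\leq(B-\Phi)^+\leq(B-\Phi_{\leq n})^+ .
\]
Weak convergence and \eqref{eq:ui} give
\[
\liminf_{q\to\infty}\int_I(B-\Phi)^+\,d\tau_q\geq\int_I(B-\Phi)^+\frac{d\psi}{2\pi}-3\sum_{\abs w>n}\abs w\mu(w).
\]
The right-hand side is positive if $n$ is large. At most two arcs meet $I$ without being contained in it, and they contribute at most $2B/(q-1)$ to the integral on the left. This proves the claim.

Iterating the claim, we obtain nested suitable arcs $I_{q_1,h_1}\supset I_{q_2,h_2}\supset\cdots$ in $I_0$ with $q_i\to\infty$. Their common point $\psi$ is a limit of points where $\Phi<B$. By lower semicontinuity, $\Phi_{r_0}(\psi)\leq B$. For $r\in(r_0,2r_0]$, the bound \eqref{eq:large} holds at $\psi$ for all large $q_i$, so $\Phi_r(\psi)=\infty$. Since $I_0$ was arbitrary, the theorem follows from \eqref{eq:twonode}.
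\end{proof}

\section{Conclusion}\label{sec:concl}

Under Condition \ref{cond:sing}, and so for all matrices with algebraic entries, the finite Lyapunov exponents of a Markovian product of finitely many matrices are, up to their order, analytic in the positive transition probabilities, whether or not the matrices are invertible. For asynchronous push-sum with running sums, both conjectures of \cite{GS} on the drop rate hold for every packet size outside $\cL$, in particular for every rational one. The continuity conjecture fails for some packet sizes in $\cL$.

We have not treated the conjectures of \cite{GS} on the dependence on the packet size. Our results also do not decide monotonicity near $r=0$ for $s\in\cL$, or for the synchronous protocol, whose lossless version is deterministic and has no analogue of Lemma \ref{lemma:regular} in general.

\end{document}
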